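# On shortlists of solutions with bounded tradeoffs

Claude

*Autonomous unpublished manuscript*

**Abstract** A fixed bound $M$ on the tradeoffs in Geoffrion's proper Pareto optimality gives rise to the relation of M-domination. With $m$ objectives, a solution that is not M-dominated is guaranteed to exist only if $M\ge m-1$. We show that offering two solutions lowers this threshold exponentially. Every nonempty compact set of outcomes contains a pair whose members are not both M-dominated by the same alternative, with $M=\log_2 m+O(\log\log m)$, and the leading term is best possible. For every real $M\ge1$, the worst-case length of the shortest such list is $m^{1/\lfloor M\rfloor}$, up to a constant factor for integer $M$ and a logarithmic factor otherwise. We then measure gains and losses in an arbitrary lattice norm and determine the optimal bound for lists of each length $k\ge2$ up to universal constants. In $L_p$ with $p<\infty$, a pair achieves $M=O(p)$ regardless of the number of objectives. A Banach lattice admits one bound for pairs, valid for all compact sets, if and only if it has finite cotype.

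**Keywords** multi-objective optimization · proper Pareto optimality · M-domination · super efficiency · Banach lattices

## Nomenclature

| | |
|---|---|
| $\succ_M$ | M-domination relation |
| $\mathrm{Dom}(S)$ | Outcomes that M-dominate every member of $S$ |
| $E$, $E_+$ | Normed vector lattice and its positive cone |
| $I$ | Index set $\{1,\dots,m\}$ of the objectives |
| $k$ | Length of a shortlist |
| $\ell_p^m$ | $\mathbb R^m$ with the $p$-norm |
| $\nu(E)$ | Supremum of the number of positive unit vectors whose sum has norm at most 2 |
| $s(m,M)$ | Least length that guarantees the bound $M$ in $\ell_\infty^m$ |
| $\tau_k(E)$ | Infimum of the bounds that length $k$ guarantees in $E$ |
| $\mathcal Y$ | Set of attainable outcomes |

## 1 Introduction and motivation

A Pareto optimal solution is hard to recommend if some alternative gains a great deal in one objective and loses very little in the others. Proper Pareto optimality [11] addresses this by requiring the ratio of gain to loss to be bounded. In practice the size of the bound matters, which has led to versions with a preset bound $M$ [14]. Braun, Shukla and Schmeck [6] expressed this requirement through a binary relation called M-domination. Bounded tradeoffs have also been used to model multi-attribute choice [8].

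It is observed in [6] that M-domination can have cycles, so that every solution may be M-dominated. Geoffrion's weighted sum argument [11] excludes this for $M\ge m-1$, and no smaller value does. A decision maker with a thousand objectives may therefore have to tolerate a tradeoff of 999. With infinitely many objectives there may be no solution with a finite bound at all. In the terminology of Borwein and Zhuang [5], super efficient points need not exist.

Multi-objective methods, however, usually return several solutions. We ask how many are needed to certify a given bound. We call a set of solutions an *M-shortlist* if no alternative M-dominates all of its members. Whichever alternative is proposed, some member of the list then has a tradeoff of at most $M$ against it. This member may depend on the alternative.

Similar questions are familiar elsewhere. Social choice theory replaces a missing Condorcet winner by a small winning set [9, 7]. Tournaments in which every $k$ vertices have a common dominator go back to Schütte and Erdős [10] and have been studied for majority relations [3, 1]. Closest to our lower bounds is the work of Anbalagan et al. [4], who construct digraphs of arbitrarily large girth with this property. To our knowledge, no tradeoff bound below $m-1$ was known for lists of fixed length and large $m$.

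Our contributions are the following. They concern arbitrary nonempty compact outcome sets, and no convexity is assumed.

- For fixed $k\ge2$, the best bound that $k$ solutions guarantee is $\log_k m+O(\log\log m)$ (Theorem 2). For a thousand objectives, a second solution lowers the bound from 999 to at most 18.
- For fixed $M\ge1$, the required length is $m^{1/\lfloor M\rfloor+o(1)}$. The exponent is thus a step function of $M$. For integer $M$ the length is $\Theta(m^{1/M})$, with universal constants (Theorem 1).
- A pair with bound $O(\log m)$ can be found, up to an additive tolerance, by solving nearly linearly many subproblems of two standard types (Theorem 3).
- In every normed vector lattice $E$ of dimension at least two, the best bound for $k\ge2$ solutions is $1+\log_k\nu(E)$ up to universal constants (Theorem 4). In particular, every compact subset of $L_p$, $p<\infty$, has a pair with bound $O(p)$, even if it has no super efficient point.

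Section 2 fixes the basic concepts. Section 3 introduces shortlists and constructs problems that have no short ones. Section 4 proves the main theorems, and Section 5 lists what remains open.

## 2 Multi-objective optimization concepts

We minimize a map $\mathbf f:X\to E$ and work with the outcome set $\mathcal Y=\mathbf f(X)$, which is always nonempty and compact. The space $E$ is a normed vector lattice, so $|u|\le|v|$ implies $\|u\|\le\|v\|$. We write $u^+=u\vee0$. The main example is $\ell_\infty^m$ with the componentwise order. There, adding a scalar to a vector means adding it to every component.

**Definition 1 (M-domination)** For $x,y\in E$ let
$$\mathrm{gain}(y,x)=\|(x-y)^+\|,\qquad \mathrm{loss}(y,x)=\|(y-x)^+\|.$$
Given $M>0$, we write $y\succ_M x$ if $\mathrm{gain}(y,x)>M\cdot\mathrm{loss}(y,x)$.

In $\ell_\infty^m$ this is the relation of [6, Definition 7], and an outcome is not M-dominated exactly when it satisfies Geoffrion's condition with constant $M$. In a general normed lattice, an outcome is super efficient [5] exactly when, for some finite $M$, it is not M-dominated.

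We use two standard facts about vector lattices [12]. The first is the Riesz decomposition property: if $u+v=\sum_jw_j$ with all terms positive, then $w_j=u_j+v_j$ with $u_j,v_j\ge0$, $\sum_j u_j=u$ and $\sum_j v_j=v$. The second is that an identity built from finitely many linear and lattice operations holds in $E$ whenever it holds in $\mathbb R$.

## 3 A proper Pareto optimality notion for shortlists

**Definition 2 (Shortlist)** For a nonempty finite set $S\subseteq\mathcal Y$ let
$$\mathrm{Dom}(S)=\{y\in\mathcal Y\mid y\succ_Mx\text{ for all }x\in S\}.$$
We call $S$ an *M-shortlist* if $\mathrm{Dom}(S)=\emptyset$. We call $\mathcal Y$ *$(k,M)$-paradoxical* if it has no M-shortlist with at most $k$ members.

An M-shortlist remains one if $M$ is increased, or if a member is replaced by an outcome that Pareto dominates it. In $\mathbb R^m$ its members can therefore be chosen Pareto optimal.

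**Definition 3 (Guaranteed bound and length)** We denote by $\tau_k(E)$ the infimum of all $M>0$ for which no compact subset of $E$ is $(k,M)$-paradoxical, with $\inf\emptyset=\infty$. We denote by $s(m,M)$ the least $k$ for which no compact subset of $\ell_\infty^m$ is $(k,M)$-paradoxical.

Upper bounds need only be proved for finite sets.

**Proposition 1** *Every compact $(k,M)$-paradoxical set has a finite $(k,M)$-paradoxical subset.*

*Proof* For $y\in\mathcal Y$, the $k$-tuples whose entries are all M-dominated by $y$ form an open subset of $\mathcal Y^k$. These sets cover $\mathcal Y^k$. The points $y$ of a finite subcover form the required subset. □

We next record the case of a single solution. The upper bound is Geoffrion's argument [11].

**Proposition 2** *For $m\ge2$ and $1\le p\le\infty$ we have $\tau_1(\ell_p^m)=(m-1)^{1-1/p}$.*

*Proof* Let $x$ minimize the sum of the objectives, and let $y$ have positive gain over $x$. Then $(y-x)^+$ has at most $m-1$ nonzero entries, so
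$$\|(x-y)^+\|_p\le\|(x-y)^+\|_1\le\|(y-x)^+\|_1\le(m-1)^{1-1/p}\|(y-x)^+\|_p .$$
Conversely, let $d^i$ have entry $1-m$ in position $i$ and entries $1$ elsewhere. These $m$ vectors sum to zero, so their partial sums form a cycle. Each step has gain $m-1$ and loss $(m-1)^{1/p}$. □

*Remark 1* Let $1<p<\infty$. Scale the cycle in dimension $m$ into the ball of radius $2^{-m}$, and take the product of these cycles over disjoint coordinate blocks of $\ell_p$. The product is compact, and each of its points is M-dominated for every $M$.

We now construct paradoxical sets for longer lists. The idea is to allow each outcome only a few small entries. Given $k$ outcomes, we raise their componentwise minimum by one and then reset to zero some objectives in which they are poor.

**Proposition 3** *Let $k,L\ge1$ be integers and $a=\lfloor\log_2k\rfloor+1$. If $m\ge2a(1+k+\dots+k^L)$, then $\ell_\infty^m$ contains a finite set that is $(k,M)$-paradoxical for all $M<L+1$.*

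*Proof* Let $\mathcal Y$ consist of all $x\in\{0,\dots,L+1\}^m$ that have at most $ak^t$ entries equal to $t$, for each $t=0,\dots,L$. At least half of the entries of such a point equal $L+1$.

Let $x^1,\dots,x^k\in\mathcal Y$. In every subfamily, at least half of the points share an index with entry $L+1$. Choosing indices greedily gives a set $A$ with $|A|\le a$ on which every $x^j$ attains the value $L+1$. Put $y_i=0$ for $i\in A$, and $y_i=\min\{L+1,\,1+\min_jx^j_i\}$ otherwise.

For $1\le t\le L$, the point $y$ has at most $k\cdot ak^{t-1}$ entries equal to $t$. Hence $y\in\mathcal Y$. Against every $x^j$ it has gain $L+1$ and loss at most $1$. □

For $M=L$, a perturbation removes the logarithmic factor $a$.

**Proposition 4** *Let $k,L\ge1$ be integers. If $m>k^L+(k+k^2+\dots+k^L)$, then $\ell_\infty^m$ contains a compact $(k,L)$-paradoxical set.*

*Proof* Put $\beta=k^L+1$ and $\varepsilon=1/(2\beta^2)$. Let $\mathcal Y$ consist of all points $\lambda-\varepsilon d$, with $\lambda\in\{0,\dots,L\}^m$ and $d\in\mathbb R^m_+$, such that
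$$|\{i\mid\lambda_i=t\}|\le k^t\quad(0\le t<L),\qquad\sum_{i:\,\lambda_i=t}d_i\le\frac{tk^t\beta}{L}\quad(0\le t\le L).\tag{1}$$
This set is nonempty and compact, and all $d_i$ are at most $\beta^2-\beta$.

Let $x^j=\lambda^j-\varepsilon d^j\in\mathcal Y$ for $j=1,\dots,k$. At least $m-(k+\dots+k^L)\ge\beta$ indices have level $L$ in every $\lambda^j$. By (1) and averaging, one of them, say $i$, satisfies $\sum_jd^j_i\le k^{L+1}$. The numbers $c_j=(d^j_i+1)/L$ then satisfy $\sum_jc_j\le k\beta/L$.

Define $y=\lambda-\varepsilon d$ as follows.

- Put $\lambda_i=d_i=0$.
- If $h\ne i$ and $\lambda_h^j=L$ for all $j$, put $\lambda_h=L$ and $d_h=0$.
- For every other $h$, consider the $j$ that minimize $\lambda_h^j$, and choose among them one that maximizes $d_h^j+c_j$. Put $\lambda_h=\lambda_h^j+1$ and $d_h=d_h^j+c_j$.

Only $i$ has level $0$. For $t+1<L$, an index of level $t+1$ has level $t$ in some $\lambda^j$, so the first condition in (1) holds. For $0\le t<L$, the entries of $d$ on level $t+1$ sum to at most
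$$\sum_j\Big(\frac{tk^t\beta}{L}+k^tc_j\Big)\le\frac{(t+1)k^{t+1}\beta}{L}.$$
Hence $y\in\mathcal Y$.

Fix $j$ and $h$. If $\lambda_h=\lambda_h^j+1$, then $d_h\ge d_h^j+c_j$, so $y_h-x_h^j\le1-\varepsilon c_j$. Otherwise $\lambda_h\le\lambda_h^j$, and $y_h-x_h^j\le\varepsilon d_h^j\le1-\varepsilon c_j$ by the choice of $\varepsilon$. Therefore
$$\mathrm{gain}(y,x^j)\ge L-\varepsilon d_i^j>L(1-\varepsilon c_j)\ge L\cdot\mathrm{loss}(y,x^j).\qquad\square$$

*Remark 2* The logarithmic growth of the bound persists for convex problems. Let $m>4k$, $B=\ln 4m$ and $\mathcal Y=\{x\in[0,B]^m\mid\sum_i\exp(-x_i)\le1\}$. The componentwise minimum $u$ of $k$ outcomes satisfies $\sum_i\exp(-u_i)\le k$, so $u_i\ge\ln(m/k)$ for some $i$. Put $y_i=\ln4$, and $y_h=\min\{B,u_h+\ln2k\}$ for $h\ne i$. Then $\sum_h\exp(-y_h)\le\frac14+\frac14+\frac12$, so $y\in\mathcal Y$. Thus $\mathcal Y$ is $(k,M)$-paradoxical for $M<\ln(m/4k)/\ln2k$.

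## 4 Existence of shortlists

We present three approaches. The first gives precise bounds in $\ell_\infty^m$, the second is algorithmic, and the third applies to every lattice norm.

### 4.1 Reference point approach

In a paradoxical set, any $k$ outcomes can be merged into a common dominator. Merging minimizers of the $m$ objectives along a tree of depth $\log_km$ should produce an outcome that is good in all of them. The difficulty is that a loss is bounded only relative to the corresponding gain, and gains may occur on very different scales. We therefore replace the ideal point by a reference point that singles out one scale $W$.

Write $\mathrm{top}(y)=\max_iy_i$.

**Proposition 5** *Let $M\ge1$ and $1\le a\le k$, and let $\mathcal Y\subset\ell_\infty^m$ be finite and $(k,M)$-paradoxical. After a translation of $\mathcal Y$, there is $W\ge0$ such that the excess $e(y)=(\mathrm{top}(y)-W)^+$ has the following properties.*

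1. *There is $T_0\subseteq\mathcal Y$ with $1\le|T_0|\le a$ and $e=0$ on $\mathrm{Dom}(T_0)$.*
2. *For every $T\subseteq\mathcal Y$ with $1\le|T|\le a$, some $y\in\mathrm{Dom}(T)$ has $\mathrm{top}(y)\ge W$.*
3. *For every $i\in I$, some $x^i\in\mathcal Y$ has $x^i_i+e(x^i)/M=0$.*
4. *If $x,y\in\mathcal Y$ and $y\succ_Mx$, then for all $i\in I$*
$$y_i<x_i+\frac{e(x)}M+\frac WM+\frac{e(y)}{M^2}.\tag{2}$$

*Proof* For $z\in\mathbb R^m$ define
$$W(z)=\min_{1\le|T|\le a}\ \max_{y\in\mathrm{Dom}(T)}\mathrm{top}(y-z),$$
$$\varphi_i(z)=\min_{y\in\mathcal Y}\Big(y_i+\frac{(\mathrm{top}(y-z)-W(z))^+}{M}\Big).$$
The sets $\mathrm{Dom}(T)$ are nonempty and do not depend on $z$, so these functions are continuous. The second summand in $\varphi_i$ is nonnegative and vanishes for at least one $y$. Hence $\varphi$ maps the bounding box of $\mathcal Y$ into itself, and it has a fixed point $z$ by Brouwer's theorem.

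Put $W=W(z)$ and translate $z$ to the origin. Properties 1 and 2 restate the definition of $W$. The fixed point equation gives property 3, as well as $y_i\ge-e(y)/M$ for all $y$ and $i$. Applied to $y\in\mathrm{Dom}(T_0)$, this shows $0\le y_i\le W$.

Finally, $x\le W+e(x)$ and $y\ge-e(y)/M$ give $\mathrm{gain}(y,x)\le W+e(x)+e(y)/M$. If $y\succ_Mx$, then $y_i-x_i\le\mathrm{loss}(y,x)<\mathrm{gain}(y,x)/M$, which is (2). □

**Theorem 1 (Length for a given tradeoff bound)** *Let $m\ge2$, $M\ge1$ and $L=\lfloor M\rfloor$. Then*
$$\frac14\Big(\frac{m}{\log_22m}\Big)^{1/L}\le s(m,M)\le2\big\lceil m^{1/L}\big\rceil .$$
*If $M$ is an integer, then also $s(m,M)\ge\frac14m^{1/M}$.*

*Proof* Let $b=\lceil m^{1/L}\rceil$, and suppose that a $(2b,M)$-paradoxical set exists. We may assume that it is finite, and we apply Proposition 5 with $a=b$. Say that $x$ *serves* $J\subseteq I$ at level $t$ if
$$x_i+\frac{e(x)}M\le\frac{tW}M\quad\text{for all }i\in J.$$

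We claim that every nonempty $J$ with $|J|\le b^t$ is served at level $t$ by some outcome. For $t=0$ this is property 3. For $t\ge1$, split $J$ into at most $b$ parts of size at most $b^{t-1}$, and choose for each part an outcome serving it at level $t-1$. Some $y$ M-dominates these outcomes together with all of $T_0$. Then $e(y)=0$, and (2) shows that $y$ serves $J$ at level $t$.

Now split $I$ into at most $b$ parts of size at most $b^{L-1}$, and let $T$ consist of one outcome serving each part at level $L-1$. By (2), every $y\in\mathrm{Dom}(T)$ satisfies
$$\mathrm{top}(y)<\frac{LW}M+\frac{e(y)}{M^2}\le W+e(y).$$
If $\mathrm{top}(y)\ge W$, the right-hand side equals $\mathrm{top}(y)$, which is impossible. This contradicts property 2 and proves the upper bound.

For the lower bound let $c=(m/(2\log_22m))^{1/L}$. If $c\ge2$, Proposition 3 applies with $k=\lfloor c\rfloor-1$, because $1+k+\dots+k^L\le(k+1)^L$ and $a\le\log_22m$. In all cases, $s(m,M)\ge\max\{1,\lfloor c\rfloor\}\ge c/2$. For integer $M$ we argue in the same way with $c=(m/2)^{1/L}$ and Proposition 4. □

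In this proof, half of the places in each merge are spent on $T_0$ to keep the excess at zero. That is not affordable for $k=2$. We instead let the excess grow and reset it on a sparse set of branches.

**Theorem 2 (Tradeoff bound for a given length)** *Let $m,k\ge2$, $D=\lceil\log_k2m\rceil$ and $r=\lceil\log_k2D\rceil$. Every nonempty compact subset of $\ell_\infty^m$ has a $(D+r+2)$-shortlist with at most $k$ members, and*
$$\lfloor\log_k(m/3)\rfloor\le\tau_k(\ell_\infty^m)\le D+r+2 .$$

*Proof* The lower bound follows from Proposition 4, since $k+\dots+k^L<2k^L$.

Let $M=D+r+2$, and suppose that a finite $(k,M)$-paradoxical set exists. Apply Proposition 5 with $a=k$, and fix an outcome $x^0$ with $e(x^0)=0$. Put $R=W/(D+1)$, so that $W+(r+1)R=MR$.

We first control the excess. Let $1\le t\le r$, $e(x)\le(t-1)R$ and $y\succ_Mx$. Taking maxima in (2) gives
$$\Big(1-\frac1{M^2}\Big)e(y)\le e(x)+\frac{W+e(x)}M\le tR-\frac{2R}M\le\Big(1-\frac1{M^2}\Big)tR .$$
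Hence $e(y)\le tR$. By induction, $e(y)\le rR$ whenever there is a chain $y\succ_M\dots\succ_Mx^0$ with at most $r$ steps.

Next let $e(y)\le rR$. Since $r\le M$, inequality (2) yields
$$y\succ_Mx\text{ and }e(x)\le rR\ \Longrightarrow\ y\le x+R,\qquad\quad y\succ_Mx^i\ \Longrightarrow\ y_i<R.\tag{3}$$

Call a word over $\{0,\dots,k-1\}$ *admissible* if it does not contain $r$ consecutive zeros. By the union bound, there are at least $k^D(1-Dk^{-r})\ge k^D/2\ge m$ admissible words of length $D$. Label them with elements of $I$ so that every index occurs.

We assign an outcome $y(w)$ to each admissible word $w$ of length at most $D$, starting with the longest words.

- If $w$ has length $D$ and label $i$, let $y(w)$ M-dominate $x^i$ and $x^0$.
- If $w$ is shorter, let $y(w)$ M-dominate the $k$ outcomes $y(wc)$ for $c=0,\dots,k-1$. Here $y(wc)$ means $x^0$ if $wc$ is not admissible.

For the empty word, property 2 lets us choose this outcome $y^*$ with $\mathrm{top}(y^*)\ge W$.

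Start from an admissible word $w$ and append zeros. Either the word becomes inadmissible within $r$ steps, or it reaches length $D$ while still admissible. The second case takes at most $r-1$ steps, and one more step leads to $x^0$. In both cases $y(w)$ has a chain to $x^0$ with at most $r$ steps, so $e(y(w))\le rR$.

We can therefore apply (3) along the prefixes of a word with label $i$. This gives $y^*_i<(D+1)R=W$ for every $i\in I$, contradicting the choice of $y^*$. □

### 4.2 Knock-out approach

At the price of a constant factor in $M$, the fixed point can be replaced by an iteration. Fix $\varepsilon>0$ and consider two subproblems in $\ell_\infty^m$.

- (A) Given $u$ and $i$, minimize $y_i$ over $\{y\in\mathcal Y\mid y\le u\}$.
- (B) Given two outcomes, find $y\in\mathcal Y$ with $\mathrm{gain}(y,x)-M\cdot\mathrm{loss}(y,x)\ge\varepsilon$ for both of them, or report that there is none.

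The condition in (B) holds for $x$ exactly when some $i$ satisfies $y_i\le x_i-\varepsilon$ and $y_i+My_j\le x_i+Mx_j-\varepsilon$ for all $j$. This is a shifted form of the decomposition into $m$ cones in [6, Section 4]. Thus (B) amounts to $m^2$ feasibility problems, which are convex if $X$ and the objectives are convex.

**Theorem 3 (Knock-out approach)** *Let $m\ge2$, $L=\lceil\log_2m\rceil$ and $M\ge\max\{35,7L\}$. Suppose that an outcome $x^0$ and a bound $\Delta>0$ on the diameter of $\mathcal Y\subset\ell_\infty^m$ are given. Then a pair of possibly equal outcomes for which (B) has no solution can be found by solving $O(m\log(2+\Delta/\varepsilon))$ subproblems (A) and (B).*

*Proof* Put $W_t=4^{-t}\Delta$. The algorithm stops as soon as an instance of (B) has no solution. Until then it constructs outcomes $x^t$ such that, for all $y\in\mathcal Y$,
$$y\le x^t+W_t\ \Longrightarrow\ y\ge x^t-W_t,\qquad\text{and}\qquad x^t\le x^{t-1}+W_t\ \text{ if }t\ge1.\tag{4}$$
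This holds for $t=0$. Assume that it holds up to $t$, and write $W=W_t$. Summing the second condition gives $x^t\le x^j+W_j/3$ for $j\le t$.

We claim that
$$x\le x^t+\tfrac34W\text{ and }y\succ_Mx\ \Longrightarrow\ \mathrm{gain}(y,x)\le\tfrac74W\text{ and }y\le x+\tfrac W{4L}.\tag{5}$$
Let $\lambda=\mathrm{top}(y-x^t)$, and suppose that $\lambda>W$. Let $j<t$ be the largest index with $y\le x^j+W_j$, which exists because $j=0$ qualifies. Then $\mathrm{top}(x^t-y)\le\frac43W_j$ by (4), while the maximality of $j$ gives $\lambda>\frac23W_{j+1}=\frac16W_j$. Hence
$$\mathrm{gain}(y,x)\le\tfrac34W+8\lambda<\tfrac{35}4\lambda,\qquad\mathrm{loss}(y,x)\ge\lambda-\tfrac34W>\tfrac14\lambda .$$
This contradicts $M\ge35$. So $\lambda\le W$, and (4) bounds the gain by $\frac74W$. The loss is then at most $W/(4L)$, which proves (5).

Use (A) to minimize each objective over $A=\{y\in\mathcal Y\mid y\le x^t+W/2\}$, and let $z$ be the vector of minimal values. Place the $m$ minimizers at the leaves of a binary tree of depth $L$. At each inner node, place a solution of (B) for its two children.

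By (5) and induction on the height, all outcomes in the tree are at most $x^t+\frac34W$, and the root $x^{t+1}$ satisfies $x^{t+1}\le z+W/4\le x^t+W/4$. If $y\le x^{t+1}+W/4$, then $y\in A$, and so $y\ge z\ge x^{t+1}-W/4$. This establishes (4) for $t+1$.

Each round uses at most $2m-1$ subproblems. Once $\frac74W_t<\varepsilon$, the first instance of (B) has no solution by (5). □

*Remark 3* If $M$ and all objective values are integers, the choice $\varepsilon=1$ yields an exact M-shortlist.

### 4.3 Stationary distribution approach

We now allow any lattice norm. The role of the number of objectives is taken by
$$\nu(E)=\sup\Big\{n\ \Big|\ \text{there are }v_1,\dots,v_n\in E_+\text{ with }\|v_i\|=1\text{ and }\Big\|\sum_iv_i\Big\|\le2\Big\}.$$
We have $\nu(E)\ge2$ if $E\ne\{0\}$, and $\nu(\ell_\infty^m)=2m$. In $L_p$ the $p$-th power of the norm is superadditive on positive vectors, so $\nu(L_p)\le\lfloor2^p\rfloor$. Disjoint vectors give equality if the dimension is at least $\lfloor 2^p\rfloor$.

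The next proposition adapts the classical renorming of lattices with a lower estimate [12, Section 1.f] and the idea behind Pisier's factorization theorem [13]. We include a proof because we need explicit constants. All random variables below take finitely many values.

**Proposition 6** *Let $E\neq\{0\}$, $n=\nu(E)+1<\infty$ and $q=2\log_2n$. There is a monotone, subadditive and positively homogeneous function $\rho$ on $E_+$ with $\|v\|\le\rho(v)\le3\|v\|$ and the following property. If a random vector $V$ satisfies $0\le V\le v$ and $\mathbb EV\le\delta v$, where $\delta\geq0$, then*
$$\mathbb E\,\rho(V)^q\le q\,\delta\,\rho(v)^q.\tag{6}$$

*Proof* If $v$ is a sum of $n$ positive vectors, one of them has norm at most $\|v\|/2$. Otherwise, normalizing them would contradict $n>\nu(E)$. By grouping, a sum $v$ of $n^t$ positive vectors has a summand of norm at most $2^{-t}\|v\|$.

Let $v=\sum_jv_j$ be any finite decomposition into positive vectors, ordered by decreasing norm. For $n^t\le j<n^{t+1}$ we obtain
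$$\|v_j\|^q\le2^{-tq}\|v\|^q=n^{-2t}\|v\|^q\le2^qj^{-2}\|v\|^q .$$
Since $q>3$, it follows that $\sum_j\|v_j\|^q\le3^q\|v\|^q$.

Let $\rho(v)$ be the supremum of $(\sum_j\|v_j\|^q)^{1/q}$ over all such decompositions. This function is homogeneous and lies between $\|v\|$ and $3\|v\|$. It is subadditive by the Riesz decomposition property and Minkowski's inequality. Concatenating decompositions gives $\rho(u+v)^q\ge\rho(u)^q+\rho(v)^q$, which implies monotonicity.

To prove (6), we may assume $\rho(v)=1$ and $\delta<1$. Then
$$1-\delta\le\rho(v-\mathbb EV)\le\mathbb E\,\rho(v-V)\le\mathbb E\big(1-\rho(V)^q\big)^{1/q}\le1-\frac1q\,\mathbb E\,\rho(V)^q.\qquad\square$$

We will merge random outcomes along a tree in such a way that every node has the same distribution. This is a recursive tree process in the sense of [2]. The root is at most as large as each leaf, up to the losses along one path, yet it depends only weakly on a typical leaf. Together these facts bound the spread of the distribution, and hence the gains, in terms of the losses.

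**Theorem 4 (Arbitrary lattice norms)** *Let $E$ be a normed vector lattice of dimension at least two, and let $k\ge2$. Then*
$$\tfrac18\big(1+\log_k\nu(E)\big)\le\tau_k(E)\le768\big(1+\log_k\nu(E)\big),$$
*where all three terms may be infinite.*

*Proof* We begin with the upper bound. Let $\nu(E)<\infty$, and take $n$, $q$ and $\rho$ from Proposition 6. Put $h=\lceil10\log_kn\rceil$ and $K=k^h$. Since $8^q=n^6$ and $16q\le n^4$, we have
$$(16q/K)^{1/q}\le\tfrac18.\tag{7}$$
Let $\mathcal Y$ be finite and $(k,M)$-paradoxical. We show that $M<48h$. This suffices by Proposition 1, because $n\le\nu(E)^{8/5}$.

For a random vector $V\ge0$ write $[V]=(\mathbb E\,\rho(V)^q)^{1/q}$. This functional is monotone, homogeneous and subadditive. By Jensen's inequality it does not increase under conditional expectation.

*Step 1: a stationary tree.* Choose $F:\mathcal Y^k\to\mathcal Y$ such that $F(x_1,\dots,x_k)\succ_Mx_j$ for all $j$. The map sending a distribution $\mu$ on $\mathcal Y$ to the image of $\mu^{\otimes k}$ under $F$ is continuous. By Brouwer's theorem it has a fixed point $\mu$.

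Place independent samples $X_1,\dots,X_K$ from $\mu$ at the leaves of the complete $k$-ary tree of depth $h$, and apply $F$ at each inner node. Every node has distribution $\mu$, and siblings are independent. Let $Z$ be the root, let $Q=F(X_1,\dots,X_k)$, and put
$$R=\max_{1\le j\le k}\,[(Q-X_j)^+].$$
Subadditivity along the path from the root to a leaf gives
$$[(Z-X_l)^+]\le hR\qquad(l=1,\dots,K).\tag{8}$$

*Step 2: layers.* For every nonempty proper subset $S$ of $\mathcal Y$ define
$$w_S=\Big(\inf_{y\in\mathcal Y\setminus S}y-\sup_{y\in S}y\Big)^+ .$$
For all $x,y\in\mathcal Y$ we have
$$(x-y)^+=\sum_S\mathbf 1\{y\in S,\ x\notin S\}\,w_S.\tag{9}$$
For real numbers, the nonzero $w_S$ are the gaps between consecutive values, so (9) holds in $\mathbb R$ and hence in $E$. We split the layers at the median by setting
$$U(y)=\sum_{\mu(S)\le1/2}\mathbf 1\{y\in S\}\,w_S,\qquad U'(x)=\sum_{\mu(S)>1/2}\mathbf 1\{x\notin S\}\,w_S .$$
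Then $(x-y)^+\le U(y)+U'(x)$. Put $\alpha=[U(Z)]$ and $\alpha'=[U'(Z)]$. These numbers are the same at every node of the tree.

*Step 3: $\alpha\le8hR$.* Fix $S$ with $\mu(S)\le1/2$, and let $\pi_l=\mathbb P(Z\in S\mid X_l)$. The variables $\pi_l-\mu(S)$ are the projections of $\mathbf 1\{Z\in S\}-\mu(S)$ onto mutually orthogonal subspaces of $L_2$. Bessel's inequality gives $\sum_l\mathrm{Var}\,\pi_l\le1/4$. By Chebyshev's inequality, the independent events $B_l=\{\pi_l>3/4\}$ satisfy $\sum_l\mathbb P(B_l)\le4$.

Let $G$ be the event that at most 16 of the $B_l$ occur. If $G$ fails, at least 16 events other than $B_l$ occur. Markov's inequality therefore gives $\mathbb P(G^c\mid X_l)\le1/4$. Define
$$\xi_{l,S}=\mathbf 1\{Z\in S\}\,\mathbf 1_{B_l}\mathbf 1_G .$$
Given $X_l$, the expectation of $\mathbf 1\{Z\notin S\}+\xi_{l,S}$ is at least $1/4$. Indeed, it is at least $1-\pi_l$ outside $B_l$, and at least $\mathbb P(G\mid X_l)$ on $B_l$. Consequently
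$$\tfrac14\mathbf 1\{X_l\in S\}\le\mathbb E\big(\mathbf 1\{X_l\in S,\ Z\notin S\}+\xi_{l,S}\ \big|\ X_l\big).$$
Multiply by $w_S$ and sum over all $S$ with $\mu(S)\le1/2$. With $V_l=\sum_{\mu(S)\le1/2}\xi_{l,S}w_S$, identity (9) yields
$$\tfrac14U(X_l)\le\mathbb E\big((Z-X_l)^++V_l\mid X_l\big).$$
By (8), $\alpha/4\le hR+[V_l]$ for every $l$.

At every sample point we have $0\le V_l\le U(Z)$ and $\sum_lV_l\le16\,U(Z)$. Apply (6) there, with $l$ chosen uniformly and $\delta=16/K$, and then take expectations. This gives
$$\frac1K\sum_l[V_l]^q\le\frac{16q}K\,\alpha^q .$$
By (7), some $l$ has $[V_l]\le\alpha/8$. Hence $\alpha\le8hR$.

*Step 4: $\alpha'\le8hR$.* Fix $S$ with $\mu(S)>1/2$. Let $H_S$ be the event that more than $3K/4$ leaves lie outside $S$. Among the leaves other than $X_l$, the number outside $S$ has mean at most $(K-1)/2$ and variance at most $K/4$. On $H_S$ it exceeds its mean by more than $K/4-1/2\ge K/8$. Thus $\mathbb P(H_S\mid X_l)\le16/K$.

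Considering $H_S$ and its complement separately, we see that
$$\tfrac14\mathbf 1\{Z\notin S\}\le\frac1K\sum_l\Big(\mathbf 1\{X_l\in S,\ Z\notin S\}+\mathbf 1\{X_l\notin S\}\,\mathbf 1_{H_S}\Big).$$
Put $V'_l=\sum_{\mu(S)>1/2}\mathbf 1\{X_l\notin S\}\mathbf 1_{H_S}w_S$. Multiplying by $w_S$ and summing gives
$$\tfrac14U'(Z)\le\frac1K\sum_l\big((Z-X_l)^++V_l'\big).$$
We have $0\le V'_l\le U'(X_l)$ and $\mathbb E(V'_l\mid X_l)\le\frac{16}KU'(X_l)$. Applying (6) conditionally on $X_l$ and using (7), we get $[V'_l]\le\alpha'/8$. Therefore $\alpha'/4\le hR+\alpha'/8$, as claimed.

*Step 5: gains against losses.* Let $j$ attain the maximum in the definition of $R$. Since $Q\succ_MX_j$, we have $M\rho((Q-X_j)^+)<3\rho((X_j-Q)^+)$ at every sample point. Hence
$$MR<3\,[(X_j-Q)^+]\le3(\alpha+\alpha')\le48hR .$$
This forces $R>0$ and $M<48h$.

*Step 6: the lower bound.* A normed vector lattice of dimension at least two contains disjoint positive unit vectors $u$ and $v$. For $M<1$, each of the points $t(u-v)$, $t=0,\dots,k$, M-dominates all the others. Thus $\tau_k(E)\ge1$, which settles the case $\log_k\nu(E)\le7$.

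Otherwise, take any integer $m$ with $k^7<m\le\nu(E)$, and vectors $v_1,\dots,v_m$ as in the definition of $\nu(E)$. Put $\sigma=\sum_iv_i$, $Ax=\sum_ix_iv_i$ and $L=\lfloor\log_k(m/3)\rfloor\ge5$. Suppose that $y\succ_Lx$ in $\ell_\infty^m$, with loss $\lambda$ and with gain $g$ attained in objective $i$. Then
$$(Ay-Ax)^+\le\lambda\sigma,\qquad gv_i\le(Ax-Ay)^++\lambda\sigma .$$
So in $E$ the loss is at most $2\lambda$, and the gain is at least $g-2\lambda>(L-2)\lambda$. The image under $A$ of the set in Proposition 4 is therefore $(k,(L-2)/2)$-paradoxical. It follows that
$$\tau_k(E)\ge\tfrac12(\log_km-5)\ge\tfrac18(1+\log_km).$$
Taking the supremum over $m$ completes the proof. □

### 4.4 Uniform tradeoff bounds and summary

Theorem 4 identifies the spaces in which tradeoffs can be bounded independently of the problem.

**Corollary 1** *For a Banach lattice $E$ of dimension at least two, the following are equivalent.*

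1. *There is $M$ such that every nonempty compact subset of $E$ has an M-shortlist with at most two members.*
2. *There are $M$ and $k$ such that every nonempty compact subset of $E$ has an M-shortlist with at most $k$ members.*
3. *$E$ has finite cotype.*

*Proof* By Theorem 4, each of the first two statements is equivalent to $\nu(E)<\infty$. For a Banach lattice, finite cotype is equivalent to $q$-concavity for some $q<\infty$, and also to a lower $q$-estimate for some $q<\infty$ [12, Section 1.f]. The latter means that $(\sum_i\|v_i\|^q)^{1/q}\le C\|\sum_iv_i\|$ for all finite families of disjoint positive vectors.

If $\nu(E)<\infty$, the proof of Proposition 6 gives such an estimate. Conversely, $q$-concavity gives the same inequality for all positive vectors, and so $\nu(E)\le(2C)^q$. □

In particular, the set in Remark 1 has no point with a finite tradeoff bound, but it has a pair with bound $O(p)$. In finite dimensions we have $\min\{m,\lfloor2^p\rfloor\}\le\nu(\ell_p^m)\le\min\{2m,2^p\}$, where the bound $2m$ follows by comparing 1-norms. Table 1 collects the resulting values.

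**Table 1** Best tradeoff bound that can be guaranteed for all compact outcome sets.

| Space | One solution | Two solutions |
|---|---|---|
| $\ell_\infty^m$ (Geoffrion tradeoffs) | $m-1$ | $\log_2m+O(\log\log m)$ |
| $\ell_p^m$ | $(m-1)^{1-1/p}$ | $\Theta(\min\{p,\log m\})$ |
| Infinite-dimensional $L_p$, $1<p<\infty$ | $\infty$ | $\Theta(p)$ |
| Banach lattice without finite cotype | $\infty$ | $\infty$ |

## 5 Conclusion

The cycles of M-domination make small tradeoff bounds unattainable for single solutions in many-objective problems. A second solution reduces the guaranteed bound from linear to logarithmic in the number of objectives. If gains and losses are measured in a fixed $p$-norm with $p<\infty$, it removes the dependence on that number entirely. For Geoffrion's tradeoffs, a constant bound $M\geq1$ requires polynomially many solutions in the worst case, with exponent $1/\lfloor M\rfloor$.

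Two lower-order gaps remain. We have not decided whether the $\log\log m$ term in Theorem 2 is necessary, and for non-integer $M$ the bounds in Theorem 1 differ by a factor of order $(\log m)^{1/\lfloor M\rfloor}$. It would also be useful to have algorithms that attain the bounds of Theorems 1, 2 and 4, whose proofs rely on fixed points.
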